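# How fast the noise in the MMSE iteration may decay under state-dependent update orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Ulukus and Yates ([12]) adapt the signature sequences of a code-division multiple-access (CDMA) system by replacing each one in turn with its normalized minimum mean square error (MMSE) filter. Anigstein and Anantharam ([1]) perturb the sequences by a random angle of at most $\theta_t$ after the $t$-th sweep. They prove that some schedule $\theta_t$, depending on the system, drives the total square correlation (TSC) to its minimum almost surely.

We determine how far this theorem can be improved when every user is updated once per sweep, in an order that may depend on the past. A schedule succeeds for all systems, initial configurations and ordering rules if and only if $\theta_t\to0$ and $\limsup_t\theta_t^{1/t}=1$. Three equal-power users in two dimensions, with white noise of a suitable level and served in order of increasing signal-to-interference ratio, already force this condition.

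Failures can be large. Take $K$ unit-power users in dimension $N$, with $K>N\ge2$ and sufficiently strong white noise. Some ordering rule leads the unperturbed iteration, from an open set of initial configurations, to a sum of squared correlations equal to $(K-N+1)^2+N-1$. The optimum is $K^2/N$, and no rule can do worse from a full-rank start. Failures can also be likely: every exponentially decaying schedule fails with probability arbitrarily close to one from a uniformly random start, for a suitable rule in a suitable system with unequal powers and colored noise.

## 1 Introduction and previous work

We study the adaptation of signature sequences in a symbol-synchronous CDMA uplink. The configurations that maximize sum capacity were characterized in [13], and they are also the minimizers of TSC ([1]).

The MMSE iteration of [12] never increases TSC, but it has non-optimal fixed configurations. For equal powers and white noise, [12] proves convergence to orthogonal sequences from a full-rank start when there are no more users than dimensions, and conjectures convergence to the optimum otherwise. In [11] a related iteration is freed from bad fixed configurations by coordinated moves. The approach of [1] needs no coordination. It shows that all local minima of TSC are global (see [8] for other convex potentials), and concludes that random perturbations suffice if their size decreases suitably. That schedule comes from a compactness argument and is not explicit.

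The argument of [1] uses a sweep only through continuity and descent, so the order of the users plays no part in it. This is valuable in a distributed system, where the order may well depend on the state. For instance, the user with the poorest reception may be served first. We ask exactly which schedules give a guarantee of this kind. Hajek ([5]) answered the analogous question for simulated annealing.

Known results on avoiding saddle points do not settle the matter. Those in the line of [9] concern vanishing step sizes. Stable manifold arguments show, under regularity and step size assumptions, that strict saddles are avoided from almost every start without added noise. They cover cyclic coordinate descent ([7]), independently sampled coordinates ([3]) and random reshuffling ([10]). In all these cases the order is independent of the state.

We will prove that every vanishing schedule with $\limsup\theta_t^{1/t}=1$ succeeds, for every system and every ordering rule. Examples are $1/t$, $e^{-\sqrt t}$, and either of these replaced by zero outside an arbitrary infinite set of times. This strengthens Theorem 9 of [1] even for the cyclic order. We then construct examples showing that no other schedule has this property. The examples for exponentially decaying schedules use state-dependent orders, and we make no claim that noise is necessary for the cyclic order.

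Two ideas are borrowed. Studying TSC through partial sums of eigenvalues is modeled on Kirwan's treatment of the squared norm of a moment map ([6]). Holding an unstable mode in place by switching among finitely many expanding maps is the mechanism of quantized feedback ([4]) and of blenders ([2]).

## 2 Outline

Section 3 gives the model and the facts we use from [1]. Section 4 shows that an MMSE update is monotone for majorization. Section 5 gives estimates near non-optimal fixed configurations, which section 6 uses to prove that slowly decaying noise succeeds. Section 7 constructs the examples. Section 8 combines the two directions.

## 3 Model

A *system* consists of $K$ users, a dimension $N\ge2$, powers $p_k>0$ and a positive definite $N\times N$ channel noise covariance $W$. A *configuration* is a matrix $S=[s_1\ \dots\ s_K]$ with unit columns in $\mathbb R^N$. The set $\mathcal S$ of configurations is a product of spheres, with the product Riemannian metric. Put

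$$R(S)=W+\sum_k p_ks_ks_k^T,\qquad \mathrm{TSC}(S)=\operatorname{tr}R(S)^2,\qquad \tau=\min_{\mathcal S}\mathrm{TSC}.$$

Let $\lambda(S)$ list the eigenvalues of $R(S)$ in non-increasing order, and let $\Lambda_M(S)$ be the sum of the first $M$. The trace $\Lambda_N$ is constant. Hence $\lambda(S)$ majorizes $\lambda(S')$ exactly when $\Lambda_M(S)\ge\Lambda_M(S')$ for all $M$, and in that case $\mathrm{TSC}(S)\ge\mathrm{TSC}(S')$.

The update $\Phi_k$ replaces $s_k$ by the unit vector in the direction of $R^{-1}s_k$, which is also the direction of $(R-p_ks_ks_k^T)^{-1}s_k$. For a permutation $\pi$ of the users, the *sweep* $\Phi_\pi$ applies the $K$ updates in the order $\pi$. Let $F$ be the set of configurations in which every $s_k$ is an eigenvector of $R(S)$. We use three facts from [1].

* **(F1)** Every sweep fixes each point of $F$ and strictly decreases TSC outside $F$ (Lemmas 3–5; the descent property is due to [12]).
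* **(F2)** $\lambda(S)$ takes finitely many values on $F$ (Theorem 2).
* **(F3)** Every local minimum of TSC on $\mathcal S$ is global (Theorem 7).

A *schedule* is a sequence $\theta_t\in[0,2\pi)$, $t\ge1$. Its *rate* is

$$\rho=\limsup_{t\to\infty}\theta_t^{1/t}\le1 .$$

The noisy MMSE iteration is

$$X^{(t)}=\Phi_{\pi_t}(S^{(t-1)}),\qquad S^{(t)}=\exp_{X^{(t)}}(\eta_t),\qquad \eta_t=\theta_t\xi_t. \tag{1}$$

Given the past, the $K$ components of the tangent vector $\xi_t$ are independent. Each has a uniform direction and an independent length uniform on $(0,1)$. Thus each signature is rotated in a random direction by an angle uniform on $(0,\theta_t)$, as in [1]. The law of $\xi_t$ is symmetric, its density is bounded below on the unit ball, and $|\xi_t|^2\le K$.

An *ordering rule* chooses $\pi_t$ as a measurable function of $S^{(0)},\xi_1,\dots,\xi_{t-1}$. The *worst-first* rule sorts the users by increasing signal-to-interference ratio (SIR) at the start of the sweep, with ties broken by index. The SIR of the MMSE receiver of user $k$ is

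$$\mathrm{SIR}_k=\frac{p_ks_k^TR^{-1}s_k}{1-p_ks_k^TR^{-1}s_k}. \tag{2}$$

The letters $c,C$ denote positive constants that may depend on the system and change from line to line. Matrix norms are Frobenius norms.

## 4 MMSE update and majorization

We first interpolate the update of user $k$ by a path. Let $A=R-p_ks_ks_k^T$. For $\alpha\in[0,1]$ put

$$B_\alpha=(1-\alpha)I+\alpha A,\qquad s(\alpha)=\frac{B_\alpha^{-1}s_k}{|B_\alpha^{-1}s_k|},\qquad R(\alpha)=A+p_ks(\alpha)s(\alpha)^T .$$

This path joins $S$ to $\Phi_k(S)$, and it is constant when $S\in F$. A dot denotes $d/d\alpha$.

**Lemma 1.** *Let $f_\alpha(x)=(1-x)/(1-\alpha+\alpha x)$. Along the path,*

$$\dot s=\gamma\,\big(f_\alpha(R)-(s^Tf_\alpha(R)s)I\big)s \tag{3}$$

*for a scalar $\gamma$ with $1\le\gamma\le C$.*

*Proof.* Let $\Pi=I-ss^T$. For $\alpha>0$ we have $I-A=(I-B_\alpha)/\alpha$, so

$$\dot s=\Pi B_\alpha^{-1}(I-A)s=\alpha^{-1}\Pi B_\alpha^{-1}s .$$

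Put $H=B_\alpha+\alpha p_kss^T=(1-\alpha)I+\alpha R$. Then $HB_\alpha^{-1}s=\gamma s$ with $\gamma=1+\alpha p_ks^TB_\alpha^{-1}s$. Therefore

$$\dot s=\gamma\,\Pi\,\alpha^{-1}(H^{-1}-I)s=\gamma\,\Pi f_\alpha(R)s .$$

The case $\alpha=0$ follows by continuity. □

Fix $M<N$. Let $P$ be the orthogonal projection onto the span of eigenvectors of $R$ for $\lambda_1,\dots,\lambda_M$, and write

$$Q=I-P,\qquad g_j=|Ps_j|\,|Qs_j|,\qquad g^2=\sum_j g_j^2 .$$

**Lemma 2.** *Almost everywhere along the path of user $k$,*

$$\dot\Lambda_M\le-c\,(\lambda_M-\lambda_{M+1})\,g_k^2. \tag{4}$$

*In particular $\lambda(S)$ majorizes $\lambda(\Phi_k(S))$.*

*Proof.* $\Lambda_M$ is the maximum of $\operatorname{tr}(P'R)$ over orthogonal projections $P'$ of rank $M$. So it is Lipschitz in $\alpha$, and wherever it is differentiable its derivative is $\operatorname{tr}(P\dot R)=2p_ks^TP\dot s$.

We have $f_\alpha'(x)=-(1-\alpha+\alpha x)^{-2}\le-c$ on a compact interval containing all possible eigenvalues of $R$. Hence we can write

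$$s^TPf_\alpha(R)s=|Ps|^2f_+,\qquad s^TQf_\alpha(R)s=|Qs|^2f_-,$$

with $f_+\le f_\alpha(\lambda_M)$ and $f_-\ge f_\alpha(\lambda_{M+1})$. By (3), $s^TP\dot s=\gamma g_k^2(f_+-f_-)$, and (4) follows. □

**Lemma 3.** *If $\theta_t\to0$, then along every trajectory of (1) the distance from $S^{(t)}$ to $F$ tends to zero and $\lambda(S^{(t)})$ converges.*

*Proof.* The function $\Delta(S)=\min_\pi[\mathrm{TSC}(S)-\mathrm{TSC}(\Phi_\pi(S))]$ is continuous and nonnegative, and it vanishes exactly on $F$. The values $T_t=\mathrm{TSC}(S^{(t)})$ satisfy

$$T_{t+1}\le T_t-\Delta(S^{(t)})+C\theta_{t+1}. \tag{5}$$

Suppose $\ell>\tau$ is not a value of TSC on $F$. The maximum of $\mathrm{TSC}-\Delta$ on $\{\mathrm{TSC}\le\ell\}$ is then less than $\ell$. So for large $t$, $T_t\le\ell$ implies $T_{t+1}\le\ell$. By (F2) only finitely many $\ell>\tau$ are excluded, so $T_t$ converges.

Now (5) gives $\Delta(S^{(t)})\to0$. Hence $S^{(t)}$ approaches $F$, and the distance between successive iterates tends to zero. By (F2), $\lambda(S^{(t)})$ converges. □

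For unit powers and $W=\sigma^2I$, TSC differs by a constant from

$$\mathrm{TSC}_0(S)=\sum_{j,k}(s_j^Ts_k)^2,$$

whose minimum for $K\ge N$ is the Welch bound $K^2/N$. The following limit on the harm done by an ordering rule will turn out to be sharp.

**Corollary 1.** *Assume unit powers, $W=\sigma^2I$, $\theta_t\equiv0$ and $\operatorname{rank}S^{(0)}=\min(K,N)$. Under every ordering rule, $\mathrm{TSC}(S^{(t)})\to\tau$ if $K\le N$, and*

$$\lim_t\mathrm{TSC}_0(S^{(t)})\le(K-N+1)^2+N-1\qquad\text{if }K>N .$$

*Proof.* Let $S$ be a limit point. It lies in $F$ by lemma 3. By lemma 2 the sum of the largest $\min(K,N)-1$ eigenvalues of $SS^T$ is less than $K$, so $S$ has full rank. The signatures are eigenvectors of $SS^T$ and span its range. Thus each nonzero eigenvalue has the form $s_k^TSS^Ts_k\ge1$. There are $\min(K,N)$ of them and their sum is $K$, which gives both claims. □

## 5 Non-optimal fixed configurations

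Fix the spectrum $\lambda^*$ of a non-optimal fixed configuration. The set $F^*=\{S\in F:\lambda(S)=\lambda^*\}$ is compact. Put

$$G_M(S)=\Lambda_M(S)-\sum_{n\le M}\lambda_n^*,$$

and call $M$ a *gap* if $\lambda_M^*>\lambda_{M+1}^*$.

For a gap $M$, both $P$ and $G_M$ are smooth near $F^*$. We work in a neighborhood $U$ of $F^*$, shrunk as needed, on which their derivatives up to order three are bounded. The $k$-th component of $\nabla G_M$ is $2p_k(Ps_k-|Ps_k|^2s_k)$, which has length $2p_kg_k$. Hence

$$cg\le|\nabla G_M|\le Cg .$$

The point of using $G_M$ is that it obeys the following quadratic estimates, however degenerate TSC may be near $F^*$.

**Lemma 4.** *For every gap $M$, $|G_M|\le C|\nabla G_M|^2$ on $U$.*

*Proof.* Let $W=\sum_i\omega_iE_i$ be the spectral decomposition, with distinct $\omega_i$. Since $PRQ=0$,

$$PWQ=-\sum_kp_k(Ps_k)(Qs_k)^T .$$

Thus $\|PW-WP\|\le Cg$, and so $\|E_iPE_j\|\le Cg$ for $i\ne j$. The matrix $P_i=E_iPE_i$ has eigenvalues in $[0,1]$, and

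$$\operatorname{tr}(P_i-P_i^2)=\sum_{j\ne i}\|E_iPE_j\|^2\le Cg^2 .$$

For $x\in[0,1]$ we have $\min(x,1-x)\le2x(1-x)$. So $\operatorname{tr}P_i$ is within $Cg^2$ of an integer between $0$ and $N$. Likewise $|Ps_k|^2$ is within $2g_k^2$ of $0$ or $1$. Therefore

$$\Lambda_M=\sum_kp_k|Ps_k|^2+\sum_i\omega_i\operatorname{tr}P_i$$

is within $Cg^2$ of a fixed finite set $V$. On $F^*$ we have $g=0$, so $\sum_{n\le M}\lambda_n^*\in V$. For small $U$ this is the point of $V$ nearest to $\Lambda_M$. □

**Lemma 5.** *For every gap $M$, every $\pi$ and every $S\in U$,*

$$G_M(S)-G_M(\Phi_\pi(S))\ge c\left(|\nabla G_M(S)|^2+|\nabla G_M(\Phi_\pi(S))|^2\right).$$

*Proof.* Concatenate the $K$ paths of the sweep. For small $U$, the difference $\lambda_M-\lambda_{M+1}$ is bounded below along all of them. Let $J_k=\int_0^1g_k^2\,d\alpha$, taken along the path of user $k$, and let $J=\sum_kJ_k$. By (4), $G_M$ decreases by at least $cJ$.

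Consider the path of user $k$. The matrix in (3) commutes with $P$, so $|P\dot s|\le C|Ps|$ and $|Q\dot s|\le C|Qs|$. Hence $\|P\dot RQ\|\le Cg_k$. In an eigenbasis of $R$, the only nonzero entries of $\dot P$ are $\dot R_{ab}/(\lambda_a-\lambda_b)$ for $a\le M<b$, and their transposes. Thus $\|\dot P\|\le Cg_k$.

It follows that for every $j$, including $j=k$, the derivative of $Ps_js_j^TQ$ has norm at most $Cg_k$. The norm of this matrix is $g_j$. By Cauchy–Schwarz, $g_j$ varies by at most $C\sqrt J$ over the whole sweep. Somewhere on the path of user $j$ it is at most $\sqrt{J_j}$. So $g^2\le CJ$ throughout the sweep, and in particular at both ends. □

**Lemma 6.** *There is $c_0>0$ such that for all $X\in U$ and $0<\theta\le c_0$, with $\xi$ distributed as in (1),*

$$\Pr\left(G_M(\exp_X\theta\xi)\le G_M(X)-c_0\theta^2\ \text{ for some gap }M\right)\ge c_0 .$$

*Proof.* Take $S^*\in F^*$. For any $S$, the sequence $M\mapsto G_M(S)$ vanishes at $0$ and $N$, and it is concave on each of the intervals into which the gaps divide $\{0,\dots,N\}$. If it is nonnegative at all gaps, then $\lambda(S)$ majorizes $\lambda^*$ and $\mathrm{TSC}(S)\ge\mathrm{TSC}(S^*)$. By (F3) there is therefore a gap $M$ for which $G=G_M$ takes negative values arbitrarily near $S^*$.

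We claim that the Hessian of $G$ at $S^*$ has a negative eigenvalue. Use a chart centered at $S^*$. There $G(0)=0$, $\nabla G(0)=0$, and lemma 4 gives $4\kappa|G|\le|\nabla G|^2$ for some $\kappa>0$. If the claim fails, then $G(y)\ge-\kappa|y|^2/4$ on some ball $|y|\le r$.

Choose $x$ with $|x|<r/2$ and $G(x)<0$. The function $G(y)+\kappa|y-x|^2$ is negative at $x$ and positive on the boundary of the ball. At an interior minimizer $y$,

$$|G(y)|>\kappa|y-x|^2,\qquad|\nabla G(y)|^2=4\kappa^2|y-x|^2 .$$

This contradicts the choice of $\kappa$ and proves the claim.

By compactness, after shrinking $U$, each $X\in U$ has a gap $M$ and a unit tangent vector $v$ with $\operatorname{Hess}G_M(X)[v,v]\le-c$. A bound of the same form holds for all $\xi$ in balls of fixed radius around $\pm v/2$. The probability of these balls is bounded below. By symmetry, at least half of it lies where $\langle\nabla G_M(X),\xi\rangle\le0$. Taylor's formula along the geodesic finishes the proof. □

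## 6 Slowly decaying noise

The idea is as follows. A trajectory that stays near $F^*$ cannot sustain a drop in $G_M$ unless perturbations at nearby times make up for it. Now and then, a perturbation that causes a drop is surrounded by very small ones, and no choice of order can undo its effect. To use this we need times at which the schedule is not dwarfed by its neighbors.

**Lemma 7.** *Suppose $\rho=1$ and $0<\beta<1$. There are infinitely many $t$ with $\theta_t>0$ and*

$$\theta_i\le\beta^{-|i-t|}\theta_t\qquad\text{for all }i. \tag{6}$$

*Proof.* For each $n$ with $\theta_n>0$, let $t(n)$ maximize $\theta_i\beta^{|i-n|}$ over $i$. The triangle inequality shows that $t(n)$ satisfies (6). Also $\theta_n\le2\pi\beta^{|t(n)-n|}$. If the $t(n)$ were bounded, this would give $\rho\le\beta$. □

**Theorem 1.** *Suppose $\theta_t\to0$ and $\rho=1$. For every system, initial configuration and ordering rule, $\mathrm{TSC}(S^{(t)})\to\tau$ almost surely.*

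*Proof.* By lemma 3 and (F2), it suffices to fix a non-optimal $\lambda^*$ and show that the event $\mathcal B=\{\lambda(S^{(t)})\to\lambda^*\}$ has probability zero.

On $\mathcal B$ there is a random time $t_0$ from which $X^{(t)}$, $S^{(t)}$ and the geodesic between them lie in $U$. Fix a gap $M$ and write $Z_t=G_M(S^{(t)})$. For $t>t_0$, Taylor's formula gives

$$Z_t\le G_M(X^{(t)})+|\nabla G_M(X^{(t)})|\,|\eta_t|+C|\eta_t|^2 .$$

The middle term is at most $c|\nabla G_M(X^{(t)})|^2+C|\eta_t|^2$, with $c$ as in lemma 5. Lemmas 5 and 4 then give, for some $\kappa\in(0,1)$,

$$Z_t\le Z_{t-1}-\kappa|Z_{t-1}|+C|\eta_t|^2 .$$

With $q=1/(1+\kappa)$, this implies both

$$Z_t\le qZ_{t-1}+C|\eta_t|^2\qquad\text{and}\qquad Z_{t-1}\ge qZ_t-C|\eta_t|^2 .$$

Iterate the first inequality back to $t_0$, and the second forward to infinity. Since $Z_t$ is bounded,

$$Z_{t-1}\le Cq^{t-t_0}+C\sum_{i<t}q^{t-i}|\eta_i|^2,\qquad Z_t\ge-C\sum_{i>t}q^{i-t}|\eta_i|^2 .$$

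Also $G_M(X^{(t)})\le Z_{t-1}$. Thus on $\mathcal B$, for all gaps $M$ and all $t>t_0$,

$$G_M(X^{(t)})-G_M(S^{(t)})\le C_1\Big(q^{t-t_0}+\sum_{i\ne t}q^{|i-t|}|\eta_i|^2\Big), \tag{7}$$

where $C_1$ is not random.

Choose $\beta<1$ with $\nu=q/\beta^2<1$. Then choose an integer $L$ and $\epsilon>0$ such that

$$C_1\Big(\epsilon^2\sum_{0<|j|\le L}\nu^{|j|}+K\sum_{|j|>L}\nu^{|j|}\Big)\le\frac{c_0}2. \tag{8}$$

By lemma 7 there is an infinite set $\mathcal T$ of times $t>L$, more than $2L$ apart, that satisfy (6) and $0<\theta_t\le c_0$. For $t\in\mathcal T$ let $\mathcal E_t$ be the event that both of the following hold:

* $|\xi_i|\le\epsilon$ whenever $0<|i-t|\le L$;
* either $X^{(t)}\notin U$, or $G_M(X^{(t)})-G_M(S^{(t)})\ge c_0\theta_t^2$ for some gap $M$.

By lemma 6, the conditional probability of $\mathcal E_t$ given the history before time $t-L$ is at least $c_0\Pr(|\xi|\le\epsilon)^{2L}>0$. The time windows are disjoint, so almost surely infinitely many $\mathcal E_t$ occur.

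On $\mathcal B\cap\mathcal E_t$ with $t>t_0$, (6), (7) and (8) give

$$\tfrac12c_0\theta_t^2\le C_1q^{t-t_0}.$$

But (6), applied with one fixed $i$ for which $\theta_i>0$, shows that $\theta_t/\beta^t$ is bounded below on $\mathcal T$. Since $q<\beta^2$, only finitely many $\mathcal E_t$ can occur on $\mathcal B$. Hence $\Pr(\mathcal B)=0$. □

## 7 Trapping by the update order

Assume for now unit powers, $W=\sigma^2I$ and $K>N\ge2$. Put

$$m=K-N+1\ge2,\qquad h=\frac1{1+\sigma^2},\qquad h'=\frac1{m+\sigma^2}=h+O(h^2).$$

Let $S^*$ give the signature $e_N$ to users $1,\dots,m$, called the *cluster*. Let it give $e_j$ to user $m+j$, called *single* $j$, for $1\le j<N$. This configuration is fixed, and $\mathrm{TSC}_0(S^*)=m^2+N-1$ is the bound of corollary 1.

Near the orbit of $S^*$ under the orthogonal group, we use the correlations

$$x_{ij}=s_i^Ts_{m+j}\quad(i\le m),\qquad y_{jl}=s_{m+j}^Ts_{m+l}\quad(j\ne l).$$

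**Lemma 8.** *In a neighborhood of this orbit, a sweep acts on $(x,y)$ by*

$$x'=L_\pi x+O\big(\|x\|(\|x\|+\|y\|)\big),\qquad y'=(1-h)^2y+O(\|x\|^2+\|y\|^2).$$

*Here $L_\pi$ is the composition, in the order $\pi$, of the linear maps*

$$\begin{aligned}
\text{cluster user }i:&\quad x_{ij}\leftarrow x_{ij}+h\Big[(m-1)x_{ij}-\sum_{a\le m}x_{aj}\Big]\quad\text{for all }j,\\
\text{single }j:&\quad x_{ij}\leftarrow x_{ij}-h'\sum_{a\le m}x_{aj}\quad\text{for all }i.
\end{aligned}\tag{9}$$

*Proof.* The singles span a hyperplane, and the cluster lies on one side of it. So $(x,y)$ determines the configuration smoothly, up to an orthogonal transformation. The updates commute with these transformations and therefore act smoothly on $(x,y)$. They also commute with changing the signs of all singles, which sends $(x,y)$ to $(-x,y)$. Thus $x'=0$ whenever $x=0$, which gives the form of the first error term.

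For any $\mu>0$, the updated signature is proportional to $s-R^{-1}(R-\mu I)s$. At $S^*$ the matrix $R^{-1}$ equals $h$ on the span of the singles and $h'$ on its normal. To first order,

$$(R-(m+\sigma^2)I)s_i=\sum_{a\le m}(s_a-s_i)+\sum_jx_{ij}s_{m+j},$$

$$(R-(1+\sigma^2)I)s_{m+j}=\sum_{a\le m}x_{aj}s_a+\sum_{l\ne j}y_{jl}s_{m+l}.$$

Taking inner products with the other signatures gives (9). It also shows that, to first order, each of the singles $j$ and $l$ multiplies $y_{jl}$ by $1-h$. □

Under (9) the columns of $x$ evolve separately. We write a column with mean $\bar x>0$ as

$$x_i=\bar x(1+hz_i),\qquad\sum_iz_i=0 .$$

The mean will decay, while the shape $z$ is unstable. We use the order to hold $z$ near a center $z^*$. Put $v=z-z^*$ and consider two rules.

* **Rule A** (any $N$). Take $z_i^*=(m+1-2i)/(2m)$. Update the cluster in the order $1,\dots,m$. Each single computes $v$ from its own column and finds $r\in\{1,\dots,m\}$ minimizing $\sum_{i>r}v_i$. It is updated after cluster user $r$ and before any later cluster user. Ties are broken by index.
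* **Rule B** ($N=2$). Take $z^*=0$. Update the cluster in order of decreasing $x_i$, and the single last.

**Lemma 9.** *Let $r_0=1/(3m^{3/2})$, and let $h$ be small enough in terms of $m$. Under either rule, $L_\pi$ sends a column with $\bar x>0$ and $|v|\le r_0$ to a column with*

$$\left|\frac{\bar x'}{\bar x}-\big(1-(m+1)h\big)\right|\le\frac h8,\qquad|v'|^2\le(1-mh)r_0^2 .$$

*Proof.* Normalize $\bar x=1$. The implied constants in this proof depend only on $m$. Let $n_i$ be the number of cluster users updated before user $i$, plus $m$ if the single of this column is updated before user $i$.

At the start of the sweep, the bracket in (9) for user $i$ is $-1+(m-1)hz_i$. Each earlier cluster update lowers one other coordinate by $h+O(h^2)$, which raises the bracket by the same amount. The single lowers all coordinates by a common amount $mh+O(h^2)$, which raises the bracket by that amount. So the increment made by user $i$ is

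$$-h+h^2\big[(m-1)z_i+n_i\big]+O(h^3).$$

Therefore $\bar x'=1-(m+1)h+O(h^2)$. The common shift cancels in $x_i'-\bar x'$, and dividing by $h\bar x'$ gives

$$z_i'=z_i+h\,(2mz_i+n_i-\bar n)+O(h^2),$$

where $\bar n$ is the mean of the $n_i$. Since $\sum_iv_i=0$,

$$|v'|^2=|v|^2+2h\big(2m|v|^2+D\big)+O(h^2),\qquad D=\sum_iv_i(2mz_i^*+n_i). \tag{10}$$

We claim that $D\le-|v|/\sqrt m$ under both rules.

For rule A, $n_i=i-1+m\mathbf 1_{i>r}$. Put $t_a=\sum_{i>a}v_i$, so that $t_0=t_m=0$ and $v_i=t_{i-1}-t_i$. As $t_r$ is the smallest of the $t_a$,

$$D=mt_r-\sum_{a=1}^mt_a\le-\big(\max_at_a-\min_at_a\big)\le-\max_i|v_i|\le-\frac{|v|}{\sqrt m}.$$

For rule B, using $\sum_{i<j}(v_i-v_j)^2=m|v|^2$ and $m\ge2$,

$$D=\sum_{i<j}\min(v_i,v_j)=-\frac12\sum_{i<j}|v_i-v_j|\le-\frac{\sqrt m}2|v|\le-\frac{|v|}{\sqrt m}.$$

For $|v|\le r_0$ the claim gives $D\le-3m|v|^2$. By (10), $|v'|^2\le(1-2mh)r_0^2+O(h^2)$, which suffices. □

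**Theorem 2.** *Let $K>N\ge2$, and let the schedule have rate $\rho<1$. Take unit powers and $W=\sigma^2I$, with $\sigma$ large enough in terms of $K$, $N$ and $\rho$. There are an ordering rule, depending only on the current configuration, and a nonempty open set $O\subset\mathcal S$ such that from every $S^{(0)}\in O$,*

$$\mathrm{TSC}_0(S^{(t)})\to(K-N+1)^2+N-1>\frac{K^2}N$$

*with positive probability. If $\theta_t\equiv0$, this convergence is certain. If $N=2$, the rule can be taken to be worst-first.*

*Proof.* Put $a_\pm=1-(m+1)h\pm h/4$ and $b=1-h$. Fix $h$ so small that lemma 9 applies, $a_->\rho$, and $a_+b\le a_-$. Use rule A or B where it is defined, and any order elsewhere.

For small $\delta>0$, consider the following conditions on a configuration in the neighborhood of lemma 8. The index $j$ runs over the columns of $x$.

$$\delta a_-^t\le\bar x_j\le2\delta a_+^t,\qquad|v^{(j)}|\le r_0,\qquad\|y\|\le\delta b^t. \tag{11}$$

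Let $O$ be the nonempty open set on which they hold strictly for $t=0$. Suppose that

$$|\eta_{t+1}|\le\delta^2a_-^t\qquad\text{for all }t\ge0. \tag{12}$$

We show by induction that $S^{(t)}$ satisfies (11). Assume this at time $t$. By lemma 8 and (12), the new $x$ differs from $L_\pi x$ by at most

$$C\delta^2(a_+b)^t+C\delta^2a_-^t\le C\delta\min_j\bar x_j .$$

Lemma 9 leaves strict margins. So for small $\delta$, independent of $t$, each $\bar x_j$ is multiplied by a factor in $[a_-,a_+]$ and each $|v^{(j)}|$ stays at most $r_0$. The new $y$ has norm at most $\delta b^{t+2}+C\delta^2b^t\le\delta b^{t+1}$. The signatures move by $O(\delta)$, so the cluster remains on one side of the span of the singles. This completes the induction.

Hence $x,y\to0$ and $\mathrm{TSC}_0\to m^2+N-1$. Since $\rho<a_-$, condition (12) holds automatically for all but finitely many $t$. The remaining conditions hold together with positive probability, and they always hold if $\theta_t\equiv0$.

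It remains to identify rule B with worst-first when $N=2$ and (11) holds. By (2), a user's SIR increases with the angle between its line and the top eigenvector of $R$. Choose coordinates in which the single has angle $\pi/2$ and cluster user $i$ has a small angle $\phi_i$, so that $x_i=\sin\phi_i$. The top eigenvector has a small angle $\psi$ with

$$\tan2\psi=\frac{\sum_i\sin2\phi_i}{\sum_i\cos2\phi_i-1},\qquad\text{so}\qquad\psi=\frac m{m-1}\bar x+O(\bar x^3).$$

Meanwhile $\phi_i=\bar x(1+hz_i)+O(\bar x^3)$, and $h|z_i|\le r_0<1/(m-1)$. For small $\delta$ we get $\phi_i<\psi$ for every $i$. Thus a larger $x_i$ means a lower SIR, and the single has the highest SIR. □

Theorem 2 shows that corollary 1 is sharp for every $K>N\ge2$. For fixed $N$, the ratio of the trapped value of $\mathrm{TSC}_0$ to the optimum tends to $N$ as $K\to\infty$. This is the ratio obtained by giving all users the same signature.

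As a concrete example, take $K=3$, $N=2$, $\sigma^2=5$ and the worst-first rule. Let $d=|x_1-x_2|/(x_1+x_2)$. By (9), the linearized sweep gives

$$d'=\frac{7\,|85d-1|}{5\,(61-d)},\qquad x_1'+x_2'=\frac{5(61-d)}{504}(x_1+x_2).$$

The interval $[0,1/42]$ is mapped into $[0,301/12805]$, and $301/12805<1/42$. The induction above applies with $a_-=0.6$, $a_+=0.61$ and $b=5/6$. So without perturbations, an open set of initial configurations leads to $\mathrm{TSC}_0=5$, while the optimum is $9/2$.

The open set in theorem 2 is small. Our second construction shows that a random start gives no uniform protection.

**Theorem 3.** *Let the schedule have rate $\rho<1$, and let $0<\delta<1$. There are a system with $N=2$, unequal powers and colored noise, and an ordering rule, such that for uniformly distributed $S^{(0)}$,*

$$\Pr\Big(\lim_t\mathrm{TSC}(S^{(t)})>\tau\Big)>1-\delta .$$

*Proof.* Choose $1<w<\sqrt{3/2}$ and constants with

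$$\rho<a<b<1/w<a'<1 .$$

Let $W=\operatorname{diag}(1,w)$. User $0$ has power $1/2$, and the *light* users $1,\dots,n$ have power $\epsilon$. We will choose $n$ first and then $\epsilon>0$. The updates also make sense for $\epsilon=0$.

We regard signatures as lines. The perturbations add independent angles, uniform on $(-\theta_t,\theta_t)$, so we may use the same ones for every $\epsilon$.

*Step 1: a trap.* Fix a light user $v$. Let $S_v^*$ place users $0$ and $v$ on $e_1$, and all others on $e_2$. It is fixed for every $\epsilon$. For small $\epsilon>0$ it is not optimal, because moving $v$ to $e_2$ lowers TSC.

Let $x_0,x_v$ be the slopes of users $0,v$ relative to $e_1$, and let $y_k$ be the slopes of the others relative to $e_2$. Define $\zeta$ by

$$\frac{x_v}{x_0}=\frac{1+1/w}2+\zeta\,\frac{1-1/w}2 .$$

*Rule $v$* updates all light users before user $0$, except that $v$ goes after user $0$ when $\zeta<0$.

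At $\epsilon=0$ the linearized updates, each using the current value of $x_0$, are

$$x_0\leftarrow\frac{x_0}w,\qquad x_v\leftarrow\frac{3x_v-x_0}{2w},\qquad y_k\leftarrow\frac{2wy_k-x_0}3 .$$

A sweep under rule $v$ therefore gives

$$\zeta'=\begin{cases}(3\zeta-1)/2&\zeta\ge0,\\(3\zeta+1)/2&\zeta<0,\end{cases}\qquad\frac{y_k'}{x_0'}=\frac{2w^2}3\,\frac{y_k}{x_0}-\frac w3. \tag{13}$$

Thus $|\zeta|\le3/4$ implies $|\zeta'|\le5/8$. Fix $L$ with $2w^2L/3+w/3<L$. For $\kappa>0$ let $O_v(t)$ be the open set defined by

$$\kappa^{-1}\sup_{j\ge0}a^{-j}\theta_{t+1+j}<|x_0|<\kappa,\qquad|\zeta|<\tfrac34,\qquad|y_k|<L|x_0|\quad(k\ne0,v). \tag{14}$$

A sweep is smooth in $(\epsilon,S)$ and fixes $S_v^*$ for all $\epsilon$. So if $0\le\epsilon\le\kappa$ and $S^{(t)}\in O_v(t)$, the next noisy step differs from the linear one by $O(\kappa|x_0|)$. Fix a small $\kappa=\kappa_n$. Then rule $v$ maps $O_v(t)$ into $O_v(t+1)$ and multiplies $|x_0|$ by a factor in $[a,a']$. A trajectory that enters $O_v(t)$ at time $t$ and then follows rule $v$ converges to $S_v^*$.

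*Step 2: the system with $\epsilon=0$.* Fix the perturbations. User $0$ now moves independently of the others, under diffeomorphisms of the projective line that converge in $C^1$ to the map induced by $W^{-1}$. That map has a repelling point $e_2$ and attracts everything else to $e_1$. So each trajectory of user $0$ converges to one of these two lines. By expansion near $e_2$, at most one initial line leads to $e_2$.

The angle between two distinct trajectories converging to $e_1$ is multiplied by $1/w+o(1)$ at each step. Hence at most one of them satisfies $|x_0^{(t)}|\le b^t$ for all large $t$. Also

$$x_0^{(t+1)}=(1/w+o(1))\,x_0^{(t)}+o(a^t),$$

so once $|x_0^{(t)}|>b^t$ holds at a large time, it holds forever. Thus almost surely $x_0^{(t)}\to0$ and eventually $|x_0^{(t)}|>b^t$. In particular, for any $\kappa$, the first condition in (14) eventually holds.

Now consider a light user that is always updated before user $0$. Its maps converge in $C^1$ to the one induced by $\operatorname{diag}(3/2,w)^{-1}$. By the same argument, it converges to $e_2$ from all but at most one initial line. The second recursion in (13) then holds with $o(1)$ errors in both coefficients. So almost surely $|y_k|<L|x_0|$ for all large $t$.

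*Step 3: choice of $n$ and $\epsilon$.* Keep $\epsilon=0$. Choose $T_1$ so that the first condition in (14), with $\kappa=\kappa_1$, holds at time $T_1$ with probability greater than $1-\delta$. Up to time $T_1$, update all light users before user $0$.

Given the trajectory of user $0$, the light users at time $T_1$ are independent and identically distributed, and their law has full support. So for large $n$, with probability still greater than $1-\delta$, one of them also satisfies $|\zeta|<3/4$. Let $v$ be the first such user, or $v=1$ if there is none, and follow rule $v$ from then on.

On this event the pair $(0,v)$ evolves as the system with $n=1$, so $|\zeta|<3/4$ persists by step 1. By step 2, the other conditions in (14) eventually hold with $\kappa=\kappa_n$. Hence there is a time $T_2$ with

$$\Pr\big(S^{(T_2)}\in O_v(T_2)\big)>1-\delta .$$

For $\epsilon>0$, let the ordering rule simulate this $\epsilon=0$ trajectory from the initial configuration and the past perturbations. It copies the simulated permutations up to time $T_2$, and then applies rule $v$ to the true configuration. As $\epsilon\to0$, the true $S^{(T_2)}$ converges to the simulated one for every realization. Since $O_v(T_2)$ is open, Fatou's lemma shows that the last inequality holds for small $\epsilon>0$. Step 1 completes the proof. □

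## 8 Characterization of the successful schedules

**Theorem 4.** *For a schedule $\theta_t\in[0,2\pi)$, the following are equivalent.*

1. *For every system, initial configuration and ordering rule, $\mathrm{TSC}(S^{(t)})\to\tau$ almost surely.*
2. *For $K=3$, $N=2$, unit powers and every $W=\sigma^2I$, the worst-first rule with uniformly distributed $S^{(0)}$ gives $\mathrm{TSC}(S^{(t)})\to\tau$ almost surely.*
3. *$\theta_t\to0$ and $\limsup_t\theta_t^{1/t}=1$.*

*Proof.* (3 ⇒ 1) is theorem 1, and (1 ⇒ 2) follows by conditioning on $S^{(0)}$.

(2 ⇒ 3) Theorem 2 excludes $\rho<1$. Suppose that $\theta_t\ge\theta_*>0$ for infinitely many $t$. In terms of the three angles,

$$\mathrm{TSC}-\tau=\tfrac12\Big|\sum_ke^{2i\phi_k}\Big|^2,$$

which vanishes on no open set. So $\mathrm E[\mathrm{TSC}(\exp_X\theta\xi)]-\tau$ is positive and continuous for $(X,\theta)$ in the compact set $\mathcal S\times[\theta_*,2\pi]$. Hence $\mathrm E[\mathrm{TSC}(S^{(t)})]$ does not tend to $\tau$. By bounded convergence, statement 2 fails. □

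## 9 Conclusions

The noisy MMSE iteration of [1] reaches the optimum almost surely, for all systems, starts and orderings of the sweeps, exactly when its noise bound tends to zero without decaying exponentially. One explicit schedule therefore serves every system, and serving the weakest user first is enough to show that the condition cannot be weakened.

For equal powers, white noise and no perturbations, the order is harmless from a full-rank start when $K\le N$. When $K>N\ge2$ and the channel noise is strong enough, it can lead an open set of starts to the largest TSC of any full-rank fixed configuration.

The examples have limitations. Theorem 2 gives a large loss in squared correlation, but at low signal-to-noise ratio, where the loss in sum capacity is small. Theorem 3 gives failure with high probability, but with a small loss. We do not know whether a loss in sum capacity bounded away from zero can occur with probability close to one.
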